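# Exploring Finite Automata with Stochastic Outputs and the Price of Noise in Map Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot explores an unknown finite automaton. Its movements are reliable, its observations are noisy, and it can neither reset the automaton nor stand still to look again. Learning algorithms for this setting have been designed for one class of automata at a time. We ask whether there is any class that noise makes hard to learn, and how much noise can cost.

We give a polynomial-time procedure that converts every noise-free map learner into a noise-tolerant one, provided that the learner works from an arbitrary starting state. We then determine the worst-case cost in steps. Suppose that the automata have at most $m$ states, action set $B$, and two outputs, and that each observation is correct with probability $(1+\epsilon)/2$. A class learnable in $T\ge m$ steps without noise is learnable in $O(T\epsilon^{-2}\min\{T,\ m|B|\log m\})$ steps with noise. For each fixed $\theta>0$, this bound is optimal up to a constant factor whenever $T\le m^{2-\theta}$ and $m^{-\theta/5}\le\epsilon\le1-\theta$.

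**Keywords:** Automata inference, noisy outputs, learning without reset, map learning, lower bounds

## 1. Introduction

Dean et al. (1995) model a robot's environment as a deterministic finite automaton whose outputs are occasionally misperceived. They show that a robot that is given a distinguishing sequence can build a map in polynomial time. Their model does not let the robot collect independent observations by standing still. If it could, a majority vote at each step would remove the noise from any algorithm at logarithmic cost. As it is, the robot can check an observation only by returning to the place where it was made, and the way back may depend on what it failed to see.

This raises a question about the model itself. *Is there any class of environments that can be mapped quickly with perfect sensors but not with noisy ones? By how large a factor can noise lengthen the exploration?*

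We show that there is no such class. Our procedure SIMULATE takes an arbitrary noise-free strategy as a subroutine and carries out one error-free execution of it in polynomial time. It needs no distinguishing sequence, teacher, or bound on the cover time. One consequence is that an *adaptive* distinguishing sequence suffices for learning with noise, a case that Dean et al. point out their procedures do not directly handle.

We also find the worst-case factor. Since every state is fewer than $m$ steps from every other, one might expect it to be about $m$. For a constant noise rate it is in fact $\Theta(m|B|\log m)$, as long as $|B|\le m^{1-\Omega(1)}$. This is the number of bits needed to write down the map. Each bit can cost as much as an entire noise-free exploration, and no more is ever needed. The procedure attaining this optimal number of steps, unlike SIMULATE, is not computationally efficient.

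## 2. Preliminaries

An automaton is a tuple $M=(Q,B,Y,\zeta,\gamma)$ consisting of

- a set $Q$ of at most $m$ states, where $m\ge2$,
- a set $B$ of at least two actions,
- a set $Y$ of $k\ge2$ outputs,
- a transition function $\zeta:Q\times B\to Q$, and
- an output function $\gamma:Q\to Y$.

The robot knows $m$, $B$, and $Y$. For $w\in B^*$, we write $qw$ for the state reached from $q$ by executing $w$. The *trace* $q\langle w\rangle$ is the sequence of $|w|+1$ outputs along the way. The empty action sequence is $\lambda$, and a *step* is one action. Environments are strongly connected and *reduced*, meaning that any two states have different traces on some sequence. Isomorphism of such automata can be tested in polynomial time.

A deterministic *strategy* $S$ of *horizon* $T\ge1$ maps the outputs $y_0\cdots y_i$ seen so far to an action, or halts with an answer. It must halt by $i=T$. A *history* is an output sequence $h$ such that $S$ halts on no proper prefix of $h$. It is *complete* if $S$ halts on $h$. Let $w(h)$ be the sequence of actions chosen on the nonempty proper prefixes of $h$.

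Each state $q$ has exactly one complete history $h$ with $q\langle w(h)\rangle=h$, called the *run* from $q$. A history is *genuine* if it is a prefix of the run from some state. Thus a nonempty history $h$ is genuine exactly when $q\langle w(h)\rangle=h$ for some $q$. There are at most $m(T+1)$ nonempty genuine histories.

A *learner* for a class $\mathcal C$ of environments is a possibly randomized strategy that, for every $M\in\mathcal C$ and every starting state, outputs an automaton isomorphic to $M$ with probability at least $2/3$. A *noise-free* learner is required to do so only when its observations are exact.

## 3. Uncertainty in observation

Let $y_i$ be the true output at time $i$ and $o_i$ the observed one. We assume that, for a known $0<\epsilon\le1$,

$$\Pr(o_i=y_i\mid\text{past})\ \ge\ \Pr(o_i=y\mid\text{past})+\epsilon\qquad\text{for every }y\ne y_i. \tag{1}$$

The model of Dean et al., in which observations are independent and correct with probability at least $\alpha>1/2$, satisfies (1) with $\epsilon=2\alpha-1$. Condition (1) also allows error rates that depend on the time or the direction of arrival. Our lower bounds use only *symmetric noise*, in which $k=2$ and each output is flipped independently with probability $(1-\epsilon)/2$.

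The algorithms use (1) through a single inequality. Let $y\neq y_i$ be determined by the past, and put $X=\mathbf 1[o_i=y]-\mathbf 1[o_i=y_i]$. Then $X\in[-1,1]$ has conditional mean at most $-\epsilon$, so Hoeffding's (1963) lemma gives

$$\mathrm E\left[e^{\epsilon X}\mid\text{past}\right]\le e^{-\epsilon^2/2}. \tag{2}$$

## 4. Learning algorithms

We first show how to obtain the exact trace of a chosen action sequence from a state that we do not get to choose. We then show that this is enough to simulate any strategy.¹ Finally, we give a different procedure that uses fewer steps and more computation.

### 4.1. The looping procedure

The procedure LOOP rests on the idea behind LOCALIZE (Dean et al., 1995): a robot that repeats one sequence eventually travels in a cycle. Its inputs are a nonempty sequence $W$ and an error bound $\eta$.

1. Execute $W$ a total of $m$ times.
2. Execute $W$ another $2mt$ times, where $t=\lceil2\epsilon^{-2}\ln(3m^2k|W|/\eta)\rceil$.
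3. For each offset $0\le i<|W|$, consider the $2mt$ observations made at that offset in Step 2. Among infinite sequences of period at most $m$, choose one that agrees with these observations most often.
4. Return the trace that the chosen sequences predict for the next execution of $W$.

Step 3 takes polynomial time: try each period, and take a plurality vote in each residue class.

**Lemma 1.** *With probability at least $1-\eta$, LOOP returns $q\langle W\rangle$, where $q$ is the state in which it leaves the robot.*

**Proof.** After Step 1 the robot is on a cycle of the map $q\mapsto qW$. Fix an offset. Under continued repetition of $W$, the true outputs at that offset form an infinite sequence $y$ of period at most $m$.

For a candidate $z\ne y$, let $d(z)$ count its disagreements with $y$ among the first $2mt$ terms. By (2) and Markov's inequality, $z$ fits the observations at least as well as $y$ with probability at most $e^{-\epsilon^2d(z)/2}$.

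Sequences of periods $p$ and $\pi$ that agree on $p+\pi-\gcd(p,\pi)$ consecutive terms are identical (Fine & Wilf, 1965). Hence $y$ and $z$ disagree in every window of length $2m$, and $d(z)\ge t$.

Fix a period $\pi\le m$. Each residue class modulo $\pi$ contains at least $2t$ of the first $2mt$ indices. Let $z^\pi$ take, on each class, a value that $y$ takes most often at those indices. Any other value matches $y$ on at most half of them. So a candidate of period $\pi$ that differs from $z^\pi$ on $j$ classes has $d(z)\ge jt$. There are at most $(mk)^j$ such candidates.

With $u=e^{-\epsilon^2t/2}$, the probability of a wrong choice at this offset is therefore at most

$$m\Big(u+\sum_{j\ge1}(mku)^j\Big)\le3m^2ku\le\eta/|W|.$$

Summing over the offsets completes the proof. □

LOOP does not let the robot choose where its experiment begins. We compensate by building a sequence that is informative from every state.

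Let $x_1,\dots,x_r$, with $r\le m$, be action sequences of length at most $\ell$, where $\ell\ge1$. Suppose that certain recognizable pairs $(i,z)$ are designated *useful*, and that

$$\text{for every }q\in Q\text{ there is an }i\text{ such that }(i,q\langle x_i\rangle)\text{ is useful.} \tag{3}$$

The procedure SEEK is as follows.

1. Pad each $x_i$ to a block of length $\ell$. Form $W$ by concatenating $\lceil m\ln(2m/\eta)\rceil$ blocks chosen independently and uniformly.
2. Call LOOP on $W$ with error bound $\eta/2$.
3. In the returned trace, find a block that yields a useful pair. Execute $W$ up to the beginning of that block, and return the pair.

**Lemma 2.** *Under (3), with probability at least $1-\eta$, SEEK leaves the robot in a state $q$ and returns a useful pair $(i,q\langle x_i\rangle)$. It takes $O(m^2\ell\epsilon^{-2}\log^2(mk\ell/\eta))$ steps.*

**Proof.** Fix a state from which to execute $W$. Given the preceding blocks, each block is useful with probability at least $1/m$. The probability that none is useful is thus at most $\eta/(2m)$. With probability at least $1-\eta/2$, then, $W$ has a useful block from *every* state, including the one at which LOOP ends. Now apply Lemma 1. □

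### 4.2. The simulation procedure

The robot grows a tree of histories that it knows to be genuine. Different branches may come from different starting states, and the robot never tries to identify those states. The tree has at most $m$ leaves, and the run from any state must leave the tree somewhere along the path to one of them. This is what SEEK requires.

*4.2.1. The* SIMULATE *algorithm.* Let $S$ be deterministic with horizon $T$.

1. Let $V$ contain only the empty history.
2. Let $h_1,\dots,h_r$ be the maximal elements of $V$ under the prefix order. Put $x_i=w(h_i)S(h_i)$, or $x_i=\lambda$ if $h_i$ is empty.
3. Call $(i,z)$ useful if some prefix $h$ of $z$ is a history outside $V$ for which $w(h)$ is a prefix of $x_i$. Obtain such an $h$ by calling SEEK with $\ell=T$ and $\eta=\delta/(m(T+1))$.
4. If $h$ is complete, execute $w(h)$ and return $h$. Otherwise add $h$ and its prefixes to $V$, and go to Step 2.

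*4.2.2. Justification and required number of steps.*

**Theorem 1.** *With probability at least $1-\delta$, SIMULATE returns the run of $S$ from some state, and the robot's final actions carry out that run. It takes*

$$O\!\left(m^3T^2\epsilon^{-2}\log^2(mkT/\delta)\right)$$

*steps. Its running time, counting a call to $S$ as one operation, is polynomial in $m,k,T,1/\epsilon$, and $\log(1/\delta)$.*

**Proof.** Suppose that all calls to SEEK so far have succeeded. We maintain the invariant that $V$ is a prefix-closed set of genuine, incomplete histories. Its maximal elements are prefixes of different runs, so $r\le m$. They are incomplete, so $|x_i|\le T$.

To verify (3), take any state $q$, and let $v$ be the longest prefix of its run that lies in $V$. Since $v$ is incomplete, the run has a next prefix $vy\notin V$. Choose a maximal element $h_i$ extending $v$. The sequence $w(vy)$ equals $w(v)S(v)$, or $\lambda$ if $v$ is empty. In either case it is a prefix of $x_i$. Therefore $vy$ is a prefix of $q\langle x_i\rangle$, and this pair is useful.

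A successful call leaves the robot in a state $q$ with $q\langle w(h)\rangle=h$. So $h$ is genuine, the invariant is preserved, and a complete $h$ is the run from the robot's current state. Each call finds a new genuine history, so there are at most $m(T+1)$ calls. The bounds follow from Lemma 2. □

*4.2.3. Application to map learning.*

**Corollary 1.** *A class that has a polynomial-time noise-free learner can be learned under (1), with probability $1-\delta$, in time polynomial in the original parameters, $m$, $k$, $1/\epsilon$, and $\log(1/\delta)$.*

**Proof.** Repeat the noise-free learner $O(\log(m/\delta))$ times in succession and take the most common answer. Since the learner works from every state, this reduces its error probability to $\delta/(2m)$. Now draw all its random bits in advance. With probability at least $1-\delta/2$, the resulting deterministic strategy is correct from all starting states simultaneously. Apply Theorem 1 with error bound $\delta/2$. □

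Any information given to the learner in advance is simply passed along. For example, an *adaptive distinguishing sequence* is a deterministic strategy whose runs from different states are different.

**Corollary 2.** *Given an adaptive distinguishing sequence of horizon $d$, the robot can learn its environment under (1) in time polynomial in $m,|B|,k,d,1/\epsilon$, and $\log(1/\delta)$.*

**Proof.** It suffices to give a noise-free learner, and the parallel searches of BUILDMAP (Dean et al., 1995) provide one. A run $\nu$ of the given strategy names its starting state and hence determines its ending state. For each $\nu$ encountered, maintain a search rooted at that ending state. The search requests the name of the state reached by a sequence $x$, beginning with $x=\lambda$. Whenever the name is new to it, it queues $xb$ for all $b\in B$.

After observing $\nu$, the robot executes that search's pending sequence and then the given strategy. This answers the request and supplies the next $\nu$. There are at most $m$ searches. Each finishes with a complete map after at most $m|B|+1$ requests, all of length at most $m$. Apply Corollary 1. □

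### 4.3. Long strategies

The bound of Theorem 1 is quadratic in $T$. Combining SEEK with two ideas of Rivest and Schapire (1993) makes it nearly linear. We take $k=2$, as they do.

**Theorem 2.** *For $k=2$, a run of $S$ can be found and carried out, with probability at least $1-\delta$, in polynomial time and in*

$$T\epsilon^{-2}\cdot\mathrm{poly}(m,|B|,\log T,\log(1/\delta))$$

*steps.*

**Proof.** Rivest and Schapire give a deterministic polynomial-time algorithm that identifies an automaton with a fixed initial state from membership and equivalence queries. If counterexamples have length at most $T$, it makes at most $m$ equivalence queries and $O(|B|m^2+m\log T)$ membership queries, each of length $O(m+T)$.

Turn it into a procedure $P$ that requests traces. A membership query is answered by one request. On an equivalence query, $P$ computes the run $h$ of $S$ from the initial state of the hypothesis and requests the trace of $w(h)$. If the reply is $h$, then $P$ *succeeds*. Otherwise the first disagreement supplies a counterexample.

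If all replies are traces from one state, $P$ succeeds within $K=O(|B|m^2+m\log T)$ requests. Say that $P$ *fails* if it cannot continue or would exceed one of its resource bounds. Failure proves that no single state explains all the replies.

The second idea is to grow a homing sequence by random extension. Maintain a sequence $u$, initially $\lambda$, and work in phases. Within a phase, keep a copy $P_\sigma$ of $P$, with pending request $x_\sigma$, for each trace $\sigma$ of $u$ encountered. Call SEEK on the sequences $ux_\sigma$, or on $u$ alone if there are no copies yet. A trace is useful in two cases.

- Its first $|u|+1$ outputs have not been encountered in this phase. We start a new copy.
- It is a trace of $ux_\sigma$ beginning with $\sigma$. We give its last $|x_\sigma|+1$ outputs to $P_\sigma$.

Condition (3) holds. Within $m(K+1)$ calls, some copy succeeds or fails. If one succeeds, its last reply is a genuine complete history, and the robot carries it out by executing $ux_\sigma$.

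If $P_\sigma$ fails, choose one of its answered requests $x$ uniformly, replace $u$ by $ux$, and begin a new phase. To see that this makes progress, fix $q$ with $q\langle u\rangle=\sigma$. Some request $x$ received a reply other than $(qu)\langle x\rangle$. That reply was $(q'u)\langle x\rangle$ for a state $q'$ with $q'\langle u\rangle=\sigma$. Thus, with probability at least $1/K$, the replacement increases the number of distinct traces of $u$.

This number never decreases and is at most $m$. By a Chernoff bound, $O(K(m+\log(1/\delta)))$ phases suffice with probability at least $1-\delta/2$. Each phase adds $O(m+T)$ to $|u|$. Divide the remaining error probability among the calls to SEEK and apply Lemma 2. □

### 4.4. Learning in the fewest steps

If computation is free, the robot can filter its observations through a weighted vote of all possible environments. The method is that of Littlestone and Warmuth (1994), whose behavior under random noise was analyzed by Ben-David et al. (2009).

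**Theorem 3.** *If $\mathcal C$ has a noise-free learner of horizon $T$, then it can be learned under (1), with probability $1-\delta$, in $O(T\epsilon^{-2}(D+\log(1/\delta)))$ steps, where*

$$D=\min\{T\log k+\log m,\ \ m|B|\log m+m\log k\}.$$

**Proof.** Let $H$ consist of all pairs of an automaton in $\mathcal C$, up to isomorphism, and a starting state. Counting tables gives $|\mathcal C|\le m\cdot m^{m|B|}k^m$. Also, if we fix a starting state in each automaton, some setting of the learner's random bits is correct on two thirds of $\mathcal C$. That setting has at most $k^{T+1}$ complete histories, so $|\mathcal C|\le\frac32k^{T+1}$. Hence $\log|H|=O(D)$.

Each member of $H$ predicts the current output from the actions executed so far. Give it weight $e^{\epsilon n}$, where $n$ counts the earlier observations that it predicted. Let $K=6\epsilon^{-2}\ln(2|H|/\delta)$. The robot runs the learner $R=\lceil20K\rceil$ times, with fresh random bits and one arbitrary action between repetitions. In place of each observation, it hands the learner the prediction of greatest total weight.

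Let $Z\ge1$ be the total weight divided by the weight of the true pair. By (2), the conditional expectation of $Z$ does not increase at any step. When the robot hands over a wrong output, at least half the weight predicts wrongly, and the expectation is multiplied by at most

$$\tfrac12\big(1+e^{-\epsilon^2/2}\big)\le e^{-\epsilon^2/6}.$$

So if $F$ counts the wrong outputs handed over, $Ze^{\epsilon^2F/6}$ is a supermartingale with initial value $|H|$. By Markov's inequality, the final count satisfies $F\le K$ with probability at least $1-\delta/2$.

Call a repetition *lucky* if its random bits would produce the correct map from its starting state under exact observation. Given the past, each repetition is lucky with probability at least $2/3$. At least $3R/5$ are therefore lucky, except with probability $e^{-2R/225}\le\delta/2$. At most $K\le R/20$ repetitions receive a wrong output. More than half return the correct map, and the robot outputs the majority answer. □

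## 5. Lower bounds

### 5.1. Can we manage with fewer steps?

For $k=2$ and $T\ge m$, Theorem 3 gives the upper bound stated in the abstract. We now match it.

**Theorem 4.** *Fix $0<\theta<1$, and let $m$ be sufficiently large. Suppose that $|B|\ge2$, $m\le T\le m^{2-\theta}$, and $m^{-\theta/5}\le\epsilon\le1-\theta$. There is a class of environments with at most $m$ states and two outputs that has a deterministic noise-free learner of horizon $T$, but for which every learner under symmetric noise needs*

$$\Omega\!\left(T\epsilon^{-2}\min\{T,\ m|B|\log m\}\right)$$

*steps. The implied constant depends only on $\theta$.*

The environments have many doors. Behind each is a one-bit sign, and misreading it drops the robot at an unknown position in a trap. A noise-free robot escapes the trap once and never falls in again. A noisy robot falls in at a constant fraction of the doors, and each escape is itself slower by a factor of $\epsilon^{-2}\log m$. The doors are transitions rather than states, so there can be on the order of $m|B|$ of them.

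*5.1.1. The environments.* Let $L$ and $g$ be powers of two with $16\le g\le L/2$, and let $N\ge4$. Fix distinct actions $a,b$. Outside the tree described below, every action other than $b$ behaves like $a$. Unspecified outputs are 0.

- **The tree.** Take a full $|B|$-ary tree with $\lceil N/(|B|-1)\rceil$ internal nodes and depth $O(\log N)$. Its internal nodes are states, and its root is the *hub*. It has at least $N+1$ edges to leaves, which we redirect. The one reached from the hub by repeating $a$ leads to the trap state $(0,\text{idle})$. Another $N$ are *doors*: door $j$ leads to the gate with label $(c_j,x_j)$. Any others lead to the hub.

- **The gates.** There is a gate for each $(c,x)\in\{0,1\}\times\{0,\dots,L-1\}$, with output $c$. The correct action is $a$ if $c=0$ and $b$ if $c=1$. It leads to the display state for the $\log_2L$-bit representation of $x$. The wrong action leads to the trap state $(x,\text{idle})$.

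- **The display.** Each nonempty binary string of length at most $\log_2L$ is a state whose output is its first bit. Every action deletes that bit. The empty string stands for the hub.

- **The trap.** Its states are $(i,f)$, with position $0\le i<L$ and flag $f\in\{\text{idle},\text{armed},\text{exit}\}$. For $i<L-1$, both actions increase the position by one. Action $a$ preserves the flag. Action $b$ sets it to exit if $i=0$, to armed if $1\le i<g$, and to idle otherwise. From $(L-1,\text{exit})$ every action leads to the hub. From the other two states at position $L-1$, every action leads to $(0,\text{idle})$. The states $(L-1,\text{armed})$ and $(L-1,\text{exit})$ have output 1.

There are at most $7L+\lceil N/(|B|-1)\rceil$ states, and all can reach the hub. For each choice of the $N$ door labels, keep the states reachable from the hub and reduce the resulting automaton.² These environments form the class $\mathcal C$.

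*5.1.2. Learning without noise.* From any state, $O(L+\log N)$ repetitions of $a$ leave the robot in an idle trap state. It then repeats $ba^{L+g-1}$ until it sees a 1. Successive executions of $b$ occur at positions $g$ apart modulo $L$, so one of the first $L/g$ occurs at a position $i<g$. A 1 appears $L-1-i$ steps later. The robot now knows its state and reaches the hub in $O(L)$ steps.

It then visits each door, reads $c_j$, takes the correct action, and reads $x_j$ on the way back. The labels determine the map. The total number of steps is

$$O\big(L^2/g+N\log(NL)\big). \tag{4}$$

*5.1.3. Required number of steps to leave the trap.* Put

$$\rho=\frac{1+3\epsilon^2}{1-\epsilon^2},\qquad t=\left\lfloor\frac{\ln g}{2\ln\rho}\right\rfloor,\qquad\tau=\frac{tL^2}{200g}.$$

**Lemma 3.** *Suppose that $1\le t\le\sqrt g$. Under symmetric noise, any robot placed at $(x,\mathrm{idle})$, with $x$ uniformly distributed, reaches the hub within $\tau$ steps with probability less than $1/2$.*

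**Proof.** We may assume that the robot is deterministic. At time $u$ it has taken $u$ actions, makes an observation, and then acts. Consider only times $u\le\tau$.

Say that time $u$ *tests* the value $(-1-u)\bmod L$ if the most recent $b$ was executed at a time $v$ with $L-g\le u-v\le L-1$. We call that execution of $b$ a *probe*. If $u-v=L-1$, we also say that the value is *guessed*. These events are determined before the observation at time $u$. While the robot is in the trap, the true output is 1 exactly at the times that test $x$, and the robot can leave only after guessing $x$.

Let $P_x$ be the distribution of the observations when the true outputs follow this rule throughout, regardless of guesses. Let $P_*$ be their distribution when all true outputs are 0. The probability of escape is at most the average over $x$ of $P_x(x\text{ is guessed})$.

Each probe occupies at least $L-g\ge L/2$ steps before another $b$ or the time limit. There are therefore at most $2\tau/L=tL/(100g)$ probes. Each tests at most $g$ cyclically consecutive values, once each, and guesses at most one.

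Partition the values into $L/g$ intervals of length $g$. Call an interval *heavy* if more than $t$ probes test values in it. A probe meets at most two intervals. Consequently, on every observation sequence,

$$\text{the fraction of heavy intervals is at most }\frac1{50}, \tag{5}$$

$$\text{the fraction of guessed values is at most }\frac{t}{100g}\le\frac1{100\sqrt g}. \tag{6}$$

Fix an interval $J$. Truncate the record of observations just before a $(t+1)$st probe tests a value in $J$, if this ever happens. The truncated record determines whether $J$ is heavy, and it is the whole record when $J$ is not heavy. For $x\in J$, let $\Lambda_x$ be its likelihood ratio under $P_x$ relative to $P_*$.

Under $P_*$, each test of $x$ multiplies $\Lambda_x$ by a factor with conditional mean 1 and conditional second moment

$$\frac{(1+\epsilon)^2}{2(1-\epsilon)}+\frac{(1-\epsilon)^2}{2(1+\epsilon)}=\rho.$$

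Other observations leave $\Lambda_x$ unchanged. The truncated record has at most $t$ tests of $x$, and no time tests two values. Hence

$$\mathrm E_*\Lambda_x=1,\qquad \mathrm E_*\Lambda_x^2\le\rho^t\le\sqrt g,\qquad \mathrm E_*\Lambda_x\Lambda_{x'}=1\quad(x\ne x').$$

The average of $\Lambda_x$ over $J$ thus has variance at most $g^{-1/2}$. On truncated records, the average of the $P_x$ is then within total variation distance $\frac12g^{-1/4}\le\frac14$ of $P_*$. It follows that

$$\frac1g\sum_{x\in J}P_x(J\text{ is heavy})\le P_*(J\text{ is heavy})+\frac14. \tag{7}$$

By the Cauchy–Schwarz inequality, we also have

$$P_x(x\text{ is guessed and }J\text{ is not heavy})\le\big(\sqrt g\,P_*(x\text{ is guessed})\big)^{1/2}. \tag{8}$$

Average (7) over the intervals using (5). Average (8) over all values using (6) and the concavity of the square root. The probability of escape is at most $\frac1{50}+\frac14+\frac1{10}<\frac12$. □

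*5.1.4. Required number of steps to learn the map.*

**Proof of Theorem 4.** Consider a learner of horizon $T'$ under symmetric noise. Choose the door labels independently and uniformly, and start the robot at the hub. A door is *opened* when it is first traversed. Given everything that has happened, the labels of the unopened doors remain independent and uniform.

The traces from the hub determine all the labels, and a reduced automaton in $\mathcal C$ has at most $7L+N$ states that could be the hub. So any one answer is correct for at most $7L+N$ choices of labels. The probability of succeeding with fewer than $N/2$ doors opened is thus at most

$$(7L+N)(2L)^{-N/2}\le1/6.$$

The learner must therefore open at least $N/2$ doors with probability at least $1/2$. The expected number opened is at least $N/4$.

On opening a door with label $(c,x)$, the robot gets one noisy observation of $c$ before it must act. (If it halts, imagine that it goes on executing $a$.) It takes the wrong action with probability at least $(1-\epsilon)/2$, independently of $x$. By Lemma 3, it then stays in the trap for more than $\tau$ steps with probability at least $1/2$.

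The expected number of these long stays is at least $(1-\epsilon)N/16$. They are disjoint in time, and all but possibly the last end before the learner halts. Therefore

$$T'\ge\left(\frac{(1-\epsilon)N}{16}-1\right)\tau. \tag{9}$$

It remains to choose the parameters. For a small absolute constant $\kappa>0$, let $L$ be the largest power of two not exceeding $\kappa m$. Let $g$ be the least power of two that is at least $L^2/(2\kappa T)$, and let

$$N=\big\lfloor\kappa\min\{T/\log m,\ m|B|\}\big\rfloor.$$

Since $m\le T\le m^{2-\theta}$, we have $\kappa m^\theta/8\le g\le L/2$. For large $m$, it follows that $g\ge16$ and $\kappa T<L^2/g\le2\kappa T$. There are at most $9\kappa m+1\le m$ states. The bound (4) is $O(\kappa T)$, which is at most $T$ for small enough $\kappa$.

Next, $\epsilon^2\le\ln\rho\le4\epsilon^2/\theta$, so

$$t=\Theta(\epsilon^{-2}\log m)=O(m^{2\theta/5}\log m).$$

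Thus $1\le t\le\sqrt g$ for large $m$, as Lemma 3 requires. Finally, $N\to\infty$ and $1-\epsilon\ge\theta$, so (9) gives $T'=\Omega(NT\epsilon^{-2}\log m)$. This is the claimed bound. □

### 5.2. Must the learner work from every starting state?

If the noise-free learner may rely on a particular starting state, noise can cost exponentially many steps.

Identify two actions with the bits 0 and 1, and choose a password $z\in\{0,1\}^n$. State $u_i$, for $1\le i\le n$, outputs $z_i$ and leads to $u_{i+1}$ on either action, where $u_{n+1}=v_1$. State $v_i$ outputs 0. It leads to $v_{i+1}$ on action $z_i$ and to $v_1$ otherwise, where $v_{n+1}=u_1$. Take the reduced form of this strongly connected automaton. A noise-free robot starting at $u_1$ learns it in $n-1$ steps.

**Lemma 4.** *For uniform $z$ and symmetric noise, a strategy of horizon $T'$ starting at $u_1$ learns this environment with probability at most $(T'+2n)\left(\frac{1+\epsilon}2\right)^n$.*

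**Proof.** Run the strategy on its first $n$ real observations followed by noisy zeros. This can be coupled to agree with the real exploration until the actions spell out $z$. List the at most $T'$ strings of length $n$ that its actions spell out, together with the at most $2n$ passwords for which its answer is correct. Success requires $z$ to be on the list. The list depends on $z$ only through the first $n$ observations, and given those, no password has probability above $((1+\epsilon)/2)^n$. □

## 6. Related work

The closest results are those of Dean et al. (1995), for automata with a given distinguishing sequence, and of Ron and Rubinfeld (1997), for automata of small cover time. Ron and Rubinfeld give separate algorithms for exact and noisy observation, the latter also based on looping. Corollary 1 derives polynomial-time learnability with noise in both settings from the corresponding noise-free result. We know of no earlier reduction that applies to all learners without a reset, and of no earlier tight bound on the cost of such a reduction.

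Levine et al. (2025) learn deterministic latent dynamics from a single trajectory by looping a sequence that leaves the known part of the map from every state. SEEK serves a similar purpose. In their model each observation determines the latent state, whereas SIMULATE works with histories and need not identify states at all. Jin et al. (2020) learn environments with deterministic transitions and stochastic observations when a reset is available.

Feige et al. (1994) study noisy decision trees in which any query may be repeated, so that the overhead is at most logarithmic. Theorem 4 shows how far the overhead rises when a second look requires a journey. The trap resembles the slowly synchronizing automata with a sink of Martyugin (2008), and its analysis uses the standard second-moment method for testing against a mixture. As noted in Section 4.4, Theorem 3 is an application of known weighted-majority techniques. The new point is that the resulting bound cannot be improved in the range of Theorem 4.

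## 7. Conclusions

When movement is reliable and the starting state is arbitrary, observation noise does not change which classes of maps can be learned in polynomial time. It multiplies the number of steps by at most $O(\epsilon^{-2})$ times the description length of the map, and there are classes for which this entire factor must be paid.

Two questions remain. Our polynomial-time procedures take more steps than that of Theorem 3, and we do not know whether the optimal bound can be attained efficiently. We also do not know the worst-case factor when the noise-free exploration takes many more than $m^2$ steps, since a trap of the kind used here can always be left in $O(m^2)$.

## Notes

1. Each procedure is cut off if it exceeds its stated resource bounds or cannot carry out an instruction. This happens only on the failure events counted in its analysis.
2. Reduction changes no trace, so exploration can be analyzed in the unreduced automaton.
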